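\documentclass[aps,pre,twocolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\done}{\hfill$\Box$}

\begin{document}

\title{Undecidability at the Edge of the Error-driven Transition\\ in the Minority Game on a Regular Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We prove that transmission errors can turn a randomly generated population playing the Minority Game into a universal computer. The setting is the many-agent limit of the game of Choe, Johnson and Hui on a network of constant degree $d\ge2$, in which an agent escapes error only if he strictly outscores his neighbors. The outcome series is equidistributed for error probability $q\le1/2$, and quickly becomes periodic for $q\ge q_c=(d+1)/2d$. For every $q$ in a narrow interval just below $q_c$, and a suitable memory length, no algorithm can decide from an arbitrary finite record of outcomes whether the series will become periodic. Nor can any algorithm distinguish between two levels of the long-run fluctuations which are a factor of two apart. All scores start at zero, and the program is carried by the record alone.
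\end{abstract}

\maketitle

A central aim in the study of Complex Systems is to predict the collective behavior of a population from the rules which its members follow. The Minority Game (MG) \cite{CZ}, which grew out of the El Farol problem \cite{Arthur}, has been one of the successes of this program. When agents greatly outnumber strategies, the outcome series follows an Eulerian Trail on the de Bruijn graph of histories \cite{CM,JHJ}, the dynamics reduce to a finite Markov chain \cite{JHJ,WW}, and the fluctuations can be calculated by counting Crowds and Anticrowds \cite{Hart}.

Choe, Johnson and Hui \cite{CJH} placed the agents on a random network and corrupted the information passing along its links. As the error probability increased, they saw the Eulerian Trail give way to frozen or alternating outcomes, and they reproduced the boundary of this `temporal symmetry breaking' with an approximate Crowd-Anticrowd theory. That theory needs the eventual outcome series as an input. One would like to know whether a complete theory is possible: given the rules and the outcomes so far, can one work out whether the system will settle down, and how large its fluctuations will be?

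Here we show that the answer is no, for regular networks in the many-agent limit. Immediately below the critical error probability, and for a suitable memory length, the game can simulate any computer. Undecidability is known for smooth dynamical systems \cite{Moore}, constrained lattice walks \cite{Gamarnik}, spin systems \cite{Cubitt} and learning in games \cite{AFP,Hirota}. In those works the machine is built into the equations of motion, the Hamiltonian or the payoffs. In our case the strategies are drawn at random, the regular network is arbitrary, and the scores start from zero. Only a finite stretch of past outcomes is specially chosen. The result also gives a rigorous example of the much-debated proposal that the capacity for computation appears next to a phase transition \cite{Langton}.

The model has $N$ agents on the nodes of a simple $d$-regular graph, with $d\ge2$. The history $\mu(t)$ is the string of the last $m$ outcomes $w=\pm1$, which we write as $1$ and $0$ inside strings. There are $P=2^m$ histories, and the initial one is fixed arbitrarily. Each agent draws $S\ge1$ strategies $a\in\{\pm1\}^P$ independently and uniformly. A strategy gains a point when it predicts the outcome and loses one otherwise. Its score is therefore $a\cdot x$, where the {\em tally} $x_\mu$ is the sum of the outcomes which have so far followed history $\mu$.

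As in Ref.~\cite{CJH}, an agent whose best score is strictly higher than all of his neighbors' scores plays his own best strategy without error. Every other agent takes the action of the best strategy among his neighbors, and inverts it with probability $q$. Remaining ties are broken at random. The excess demand $D$ is minus the sum of the actions, and the outcome is $w=\sgn D$, with a coin-toss if $D=0$. We put
\[
n=S(d+1),\qquad q_c=\frac{d+1}{2d},\qquad \kappa=1-\frac{q}{q_c}.
\]

A {\em record} is a finite initial string of outcomes. For $0<q<1$ every record has positive probability in every population, because the error-free agents form an independent set and hence number at most $N/2$. Let $F_\mu(x)$ be the mean action of an agent at history $\mu$ and fixed tallies $x$, averaged over strategies and coins. A {\em continuation} of a record is an outcome series which extends it by the rule
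\begin{equation}
w(t)=-\sgn F_{\mu(t)}\big(x(t)\big),\label{rule}
\end{equation}
either outcome being allowed when $F$ vanishes. Its fluctuation per agent $\sigma$, which corresponds to $\sigma_D/N$ in Ref.~\cite{CJH}, is given by
\[
\sigma^2=\limsup_{t\to\infty}\frac1t\sum_{t'<t}F_{\mu(t')}\big(x(t')\big)^2 .
\]

Equation (\ref{rule}) is the many-agent limit in a strong sense. At fixed $m$ the actions depend on $x$ only through the ranking of the $2^P$ strategies, so there are finitely many cases to consider. Changing one agent's strategies and coins changes $D$ by at most $2(d+1)$. The bounded-differences inequality \cite{McD} and Markov's inequality then give, for each $\delta>0$, a constant $c>0$ with the following property. For large $N$, all but a fraction $e^{-cN}$ of populations satisfy $\Prob(|D/N+F_\mu(x)|>\delta)\le e^{-cN}$ at every $(x,\mu)$. Take $\delta$ below the smallest nonzero $|F|$. After any record, such a population obeys Eq.~(\ref{rule}) for $e^{cN/2}$ timesteps with probability at least $1-e^{-cN/2}$. If each agent's coins are tossed once and for all, and the record is imposed, then with high probability the finite population obeys Eq.~(\ref{rule}) forever.

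Call $\mu$ {\em restoring} if $x_\mu F_\mu>0$, and {\em reinforcing} if $x_\mu F_\mu<0$. A visit lowers $|x_\mu|$ in the first case and raises it in the second. Our first result describes the simple regimes.

\medskip
\noindent{\bf Theorem 1.} {\em Let $d\ge2$ and $S,m\ge1$.

(a) If $q\le1/2$, every history with nonzero tally is restoring. In every continuation the tallies stay bounded and each history has limiting frequency $1/P$.

(b) If $q\ge q_c$, every history with nonzero tally is reinforcing. Every continuation becomes periodic within $P$ steps, with period at most $P$.

(c) If $q<q_c$ and more than $4^nS^2n^4/\kappa^2$ tallies are nonzero, every history with nonzero tally is restoring.}

\medskip
For $m=1$, part (b) gives the ferromagnetic and antiferromagnetic branches of Ref.~\cite{CJH}. Part (c) says that large self-reinforcing structures can exist below $q_c$ only if $q$ is close to $q_c$. Our main result shows what such structures can do. Recall that a register machine is a finite program whose instructions add one to a register, subtract one if possible and branch accordingly, or halt. There is a fixed register machine for which halting on a given input is undecidable \cite{Minsky}.

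\medskip
\noindent{\bf Theorem 2.} {\em Fix $d\ge2$, $S\ge1$ and a register machine $U$. There is an $\epsilon>0$ such that, for every $q\in(q_c-\epsilon,q_c)$, there are a memory $m$, a number $\sigma_*>0$, and a computable map from inputs of $U$ to records, with the following properties. Each of these records has a unique continuation. If $U$ halts on the input, the continuation is eventually periodic and $\sigma\ge2\sigma_*$. Otherwise it is not eventually periodic and $\sigma\le\sigma_*$.}

\medskip
Both theorems rest on an exact expression for $F$. Since $F_\mu$ is odd in $x_\mu$ and even in every other tally, we take $x_\mu>0$. Let $X=a\cdot x$ be the score of a random strategy, and write $G(u)=\Prob(X\le u)$ and $G_-(u)=\Prob(X<u)$. An agent sees $n$ independent strategies. Suppose that one of his own has score $u$. With uniform tie-breaking, the probability $\chi(u)$ that it comes first, and the probability $\phi(u)$ that it comes first and strictly outscores the neighbors, are
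\[
\chi=\frac1n\sum_{i=0}^{n-1}G^iG_-^{\,n-1-i},\qquad
\phi=\frac1S\sum_{i=0}^{S-1}G^iG_-^{\,n-1-i}.
\]
Given the scores, all top-scoring strategies have the same mean action. Hence
\begin{equation}
F_\mu=(1-2q)\,n\,\E[a_\mu\chi(X)]+2qS\,\E[a_\mu\phi(X)].\label{first}
\end{equation}
Comparing coefficients gives $\chi-\phi=(G-G_-)Q$, where
\[
Q=\sum_{i=0}^{n-2}\Big[\frac{\min(i+1,S)}{S}-\frac{i+1}{n}\Big]G^iG_-^{\,n-2-i}
\]
has coefficients in $(0,1]$. Let $p(u)$ be the probability that $X'=X-a_\mu x_\mu$ equals $u$, and write $\Delta f(u)=f(u+x_\mu)-f(u-x_\mu)$. With $p_\pm(u)=p(u\mp x_\mu)$, we have $\E[a_\mu f(X)]=\frac12\sum(p_+-p_-)f$ and $G-G_-=\frac12(p_++p_-)$. Since $(1-2q)n+2qS=n\kappa$, it follows that
\begin{equation}
2F_\mu=n\kappa\sum_up(u)\Delta\chi(u)-qS\sum_up(u)^2\Delta Q(u).\label{exact}
\end{equation}
The first term is the usual crowd effect, weakened by the errors. The second comes from agents who are tied with a neighbor.

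\smallskip
\noindent{\em Proof of Theorem 1.} The increments $\Delta\chi$, $\Delta\phi$ and $\Delta Q$ are nonnegative, and are positive wherever $p(u)>0$, because $n\ge3$. The signs in (a) and (b) now follow from Eqs.~(\ref{first}) and (\ref{exact}). In case (a), $|x_\mu|$ can rise only from $0$ to $1$. Both outcomes therefore follow each history equally often, up to a bounded error. Any limit of the history frequencies is then stationary for fair coin-tossing, and so is uniform. In case (b), each history is always followed by the same outcome, so the series is periodic from the first repeated history.

For (c), let $r$ tallies be nonzero. The Erd\H{o}s-Littlewood-Offord inequality \cite{Erdos} gives $p(u)\le2^{1-r}\binom{r-1}{\lfloor r/2\rfloor}\le r^{-1/2}$. The function $W=\Delta G+\Delta G_-$ is even, and $\Delta Q\le n^2W$. For $u\ge0$ we have $G(u+x_\mu)\ge1/2$, so the terms $G^{n-1}$ and $G^{n-2}G_-$ give $n\Delta\chi\ge2^{2-n}W$. Thus $2F_\mu\ge(2^{1-n}\kappa-Sn^2r^{-1/2})\sum pW>0$.\done

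\smallskip
Just below $q_c$ the two terms in Eq.~(\ref{exact}) compete, and the outcome becomes sensitive to exact coincidences among the tallies. Suppose that $r$ tallies are nonzero. A {\em relation} is a vector $v$ on these $r$ histories, with entries $0,\pm1$, such that $v\cdot x=0$. Its length $|v|$ is the number of nonzero entries, and its {\em weight} is $2^{-|v|}$. We count $v=0$ as a relation. For a set $V\not\ni\mu$, let $X_V$ be a random score with the histories in $V\cup\{\mu\}$ left out. We write $X_v$ when $V$ is the support of $v$. Conditioning on half the difference of two independent strategies gives
\begin{equation}
\sum_up(u)^2\Delta Q(u)=2^{1-r}\sum_{v}2^{-|v|}\,\E\,\Delta Q(X_v),\label{rel}
\end{equation}
where the sum runs over the relations which avoid $\mu$. The following lemma shows that, when many tallies are nearly equal, the expectations in this sum are comparable.

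\medskip
\noindent{\bf Lemma.} {\em Suppose that, for some $k>0$ and some set $\LL$ of $L$ histories,
\[
\sum_{\nu\in\LL}\big||x_\nu|-k\big|\le\frac{k}{100},\qquad
\sum_{\nu\notin\LL}|x_\nu|\le kL^{1/4}.
\]
Suppose also that $\eta=x_\mu/k\ge0.99$ and $|V|\le L^{1/4}$. Put $\omega_V=\Prob(-2x_\mu<X'-X_V\le2x_\mu)$, with $X'$ and $X_V$ independent. Then, uniformly as $L\to\infty$,
\begin{gather}
\big|\sqrt{\pi L}\,\omega_V-2\eta\big|\le1.1,\label{window}\\
\frac{\E\,\Delta\chi(X_V)}{\omega_V}\to\alpha,\qquad
\frac{\E\,\Delta Q(X_V)}{\omega_V}\to\beta,\label{ratio}
\end{gather}
where $\alpha,\beta>0$ depend only on $d$ and $S$.}

\smallskip
\noindent{\em Proof.} We may take all tallies nonnegative. Let $\LL'=\LL\setminus(V\cup\{\mu\})$ have $L'$ elements. Then $X'-X_V=2kI+Z+Z'$, where $I$ is half the sum of the sign differences on $\LL'$, the contribution $Z=O(kL^{1/4})$ of the other histories is independent of $I$, and $|Z'|\le k/50$. For $j=O(L^{1/4})$,
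\[
\Prob(I=j)=4^{-L'}\binom{2L'}{L'+j}=\frac{1+O(L^{-1/2})}{\sqrt{\pi L}}.
\]
Given $Z$, at least $2\eta-1.02$ values of $I$ guarantee the event defining $\omega_V$, and at most $2\eta+1.02$ values permit it. This proves Eq.~(\ref{window}).

Let $\Phi$ be the standard normal distribution function. By the central limit theorem, $G(u\pm x_\mu)$ and $G_-(u\pm x_\mu)$ equal $\Phi(u/k\sqrt L)+o(1)$ uniformly in $u$. The mean value theorem gives
\[
\Delta Q=[Q_1+o(1)]\,\Delta G+[Q_2+o(1)]\,\Delta G_- ,
\]
where $Q_1,Q_2$ are the partial derivatives of the polynomial $Q$, evaluated at $G=G_-=\Phi(u/k\sqrt L)$. Weighting by $\Delta G(X_V)$ amounts to restricting to the event $-x_\mu<X-X_V\le x_\mu$, with $X$ independent of $X_V$. This event has probability $\omega_V/2$. It is determined by the signs outside $\LL'$ and the sign differences on $\LL'$, so the common signs where the two strategies agree on $\LL'$ remain independent and unbiased. On this event, $X_V$ differs by $O(kL^{1/4})$ from $(X+X_V)/2$, and hence from the signed sum over the agreeing histories. These number $L/2+O(L^{2/3})$ except with probability $o(L^{-1/2})=o(\omega_V)$. Conditionally, therefore, $X_V/k\sqrt L$ tends to a centered Gaussian of variance $1/2$. By symmetry the same holds for $\Delta G_-$. We obtain Eq.~(\ref{ratio}) with $\beta$ the Gaussian average of $(Q_1+Q_2)/2$, and likewise for $\chi$.\done

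\smallskip
Under the hypotheses of the Lemma, Eqs.~(\ref{exact}) and (\ref{rel}) become
\begin{equation}
F_\mu\sgn x_\mu=qS\beta\,2^{-r}\omega_\emptyset\big[(1+o(1))\Lambda-H_\mu\big],\label{thresh}
\end{equation}
where
\[
\Lambda=\frac{n\kappa\alpha2^{r-1}}{qS\beta},\qquad
H_\mu=\sum_v2^{-|v|}\frac{\E\,\Delta Q(X_v)}{\beta\omega_\emptyset}.
\]
For large $L$, a relation of length at most $L^{1/4}$ contributes between $1/4$ and $4$ times its weight to $H_\mu$. If $\eta\ge100$, it contributes its weight to within $2\%$. In effect, the population reinforces a history precisely when the {\em other} tallies satisfy enough linear equations. We now use this as a logic gate.

\smallskip
\noindent{\em Proof of Theorem 2.} The construction has eight steps.

\smallskip
\noindent(1) {\em A counter automaton.} Following Minsky \cite{Minsky}, we store the registers of $U$ as exponents of primes in one integer. We use odd primes, with product $\Pi$, and ignore factors coprime to $\Pi$. A finite automaton handles this integer using two counters $c_1,c_2\ge0$. At each move it is told whether $c_1c_2=0$, changes state, and adds to $(c_1,c_2)$ one of the vectors
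\begin{equation}
(j-1,\;10-9j),\qquad j=0,1,2.\label{moves}
\end{equation}
An instruction takes two stages. First the automaton repeats a block of seven moves $(0,1)$ and one move $(1,-8)$ until $c_2=0$, keeping track of $c_1$ modulo $\Pi$. It then knows the next instruction and the required multiplier $A/A'$, which is a prime, the reciprocal of a prime dividing $c_1$, or $1$. Second, it repeats a block of $A'$ moves $(-1,10)$ and $2^{\Pi+4}A-10A'$ moves $(0,1)$ until $c_1=0$. The zero signal is consulted only at the end of a block, when the growing counter is positive. The two stages multiply $c_1+c_2$ by $2^{\Pi+4}A/A'$.

Label the states $0,\dots,J-1$. The automaton starts a first stage in state $0$, with $\Pi\mid c_1$, $c_2>0$, and $c_1+c_2$ encoding the input. If $U$ halts, it enters state $J-1$ and repeats the move $(0,1)$ forever. Otherwise $c_1$ is unbounded and returns to zero infinitely often, so the moves are not eventually periodic. In both cases $c_1+c_2$ never falls below its initial value.

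\smallskip
\noindent(2) {\em The ring.} The history will travel round a ring of five {\em diamonds}. Diamond $i$ consists of a {\em fork} and two paths leaving it, the {\em main arm} and the {\em side arm}. These merge into a {\em link} which leads to the next fork. In diamond 4 the main arm has three sites and the side arm has four. The side arm of diamond 5, called the {\em clock}, is very long. There will also be {\em idle} sites off the ring, whose tallies are nonzero and never change. All remaining tallies are zero.

On the ring, let the {\em height} $z_\nu$ be $x_\nu$ times the outcome which leads onward from $\nu$ (along the main arm, at a fork). On idle sites let $z_\nu=x_\nu$. From now on we express relations in terms of $z$. Heights on the ring will be positive, so the history stays on the ring as long as all sites other than forks are reinforcing. A reinforcing fork selects its main arm, and a restoring fork selects its side arm. Let $h_i$ count the passes through fork $i$, and $s_i$ those into its side arm. We take $z_\nu$ to be a constant {\em offset} $b_\nu$ plus the number of passes through $\nu$, except that fork $i$ has height $b_\nu+h_i-2s_i$. These counts start from large values, chosen in step (7).

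Put $\rho_i=100^iJ$ for $i=1,2,3$, and $\tau=100^4J$. One move of the automaton occupies an {\em epoch} of $\tau$ rounds. During epoch number $k$, write
\[
f_i=s_i-\rho_ik\quad(i\le3),\qquad \Gamma=\sum_{i=1}^5h_i-5\tau k .
\]
The epoch starts at fork 1 with $h_i=\tau k$, $s_5=k$, $f_1=0$, and $f_2=f_3$ equal to the current state. Thus $\Gamma$ counts the forks passed so far in the epoch. The {\em schedule} prescribes the main arm except in the following cases.

In the first round, fork 1 takes its side arm if $c_1c_2\ne0$. The pair $(f_3,f_1)$ then determines the new state $f'$ and the move $j$. During the first half of the epoch, fork 2 takes its side arm until $f_2=\rho_2+f'$, and fork 4 takes its side arm in the first $j$ rounds. During the second half, fork 3 takes its side arm until $f_3-\rho_3=f_2-\rho_2$, and fork 1 does so until $f_1=\rho_1$. Fork 5 takes the clock in the last round.

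This restores the starting conditions, with $k+1$ and $f'$. Every decision except the one at $\Gamma=0$ is a function of $(\Gamma,f_1,f_2,f_3)$, and these four integers lie in $[0,5\tau)$. The quantities $\tilde c_1=s_4-k$ and $\tilde c_2=k-9\tilde c_1$, always evaluated at the start of the current epoch, change according to Eq.~(\ref{moves}).

While the schedule is followed, $z_\nu$ differs by at most $2\tau$ from $b_\nu+y_\nu k+y'_\nu\tilde c_1$, for fixed integers $y_\nu,y'_\nu$. Here $y'$ vanishes outside diamond 4, where it equals $-2$ at the fork, $-1$ on the main arm and $+1$ on the side arm. For a vector $v$ with entries $0,\pm1$, this gives
\begin{equation}
v\cdot z=v\cdot b+\lambda_1\tilde c_1+\lambda_2\tilde c_2+O(1).\label{class}
\end{equation}
We call $(\lambda_1,\lambda_2)=(9\,v\cdot y+v\cdot y',\;v\cdot y)$ the {\em class} of $v$. Since $|v\cdot y'|\le9$, the two entries of a class never have opposite signs.

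\smallskip
\noindent(3) {\em The equations.} An {\em equation} is a vector $e$ with entries $0,\pm1$, together with a constant $\gamma_e$. We will arrange that $e\cdot b=\gamma_e$, and we say that $e$ {\em holds} when $e\cdot z=0$. An integer multiple of a pass count is obtained by using that many sites on the corresponding link or arm. We need three kinds of equation.

Three {\em guards} each have entry $+1$ at every fork, $-1$ at one site of every main arm, and $+1$ at one site of every side arm. They use the first, second and third sites of the arms, with constants $0$, $1$ and $-1$ respectively. The pass counts cancel, except that they contribute $\pm1$ from the moment a fork is passed until the guard's own site on that arm is passed. At the first site of an arm, the second or third guard therefore holds. At every other site which is not a fork, the first guard holds. In each case the guard avoids the current site. At a fork, no guard avoids the current site.

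There is one {\em rule} for each quadruple $(\Gamma,f_1,f_2,f_3)$ with $\Gamma\ne0$ at which the main arm is prescribed. At forks, its value is $\Gamma+5\tau f_1+(5\tau)^2f_2+(5\tau)^3f_3$ minus the value of this expression at the chosen quadruple. This is an affine function of the counts, since $k=s_5$. At forks, the rule holds exactly at its own quadruple.

The {\em flag} has value $2(s_3-\rho_3s_5-J+1)+(s'-s'')-1$, where $s'$ and $s''$ count passes through a site near the beginning of the clock and through its last site.

We also need a vector $g$, the {\em gate}, such that $g\cdot z=g\cdot b+23\Gamma$ at forks. It has class $(0,0)$, and it is not counted as an equation. The equations and the gate use disjoint sets of sites, except that the guards share the forks. Only the guards use diamond 4. All the clock sites used, other than the last site, are placed at the beginning of the clock. The unused stretch in between is the set $\LL$. The flag is odd at forks, and it holds on $\LL$ exactly when the new state is the halting state.

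Let $E$ be the number of equations, which depends only on $U$. Choose $\ell_0\ge7$ large in terms of $E$, and then $\ell$ much larger still. By padding with separate idle sites, give the rules length $\ell$, the guards $\ell-2$, the flag $\ell-\ell_0$, and the gate $\ell-22$. Each equation then has at least $\ell-\ell_0$ sites which belong to no other.

\smallskip
\noindent(4) {\em Placing the sites.} Since $\log_2(3/2)$ is irrational, there is a $T_0=T_0(\ell)$ such that for every $q\in(1/2,q_c)$ we can choose integers $r$ and $0\le T\le T_0$ with
\begin{equation}
1+1.5\cdot2^{-\ell}\le\frac{\Lambda}{B}\le1+1.8\cdot2^{-\ell},\quad B=\Big(\frac32\Big)^T.\label{tune}
\end{equation}
As $q\uparrow q_c$ we have $r\to\infty$, and $\epsilon$ is chosen to make $r$ large. Terms $o(1)$ refer to this limit.

A {\em token} is a string $1000\,1u_1\,1u_2\cdots1u_I\,1$ with $I=\lceil\log_2r\rceil$ free bits. Let $m$ be four times its length. One round is spelled by five variable blocks alternating with five fixed words, each word consisting of five tokens. For $i\ne4$, the main version of block $i$ consists of five tokens, and the side version is a string of tokens with a $0$ added at each end. It has five tokens for $i\le3$, and length between $r/4$ and $r/2$ for $i=5$. No token is used twice. The main and side versions of block 4 are runs of $m-4$ and $m-3$ zeros.

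A window of $m$ letters contains either a whole token or four zeros of the long run, and either feature locates it. Moreover, the two versions of a block $i\ne4$ differ in their first and last letters. The windows therefore form a copy of the ring. The arms of diamond 4 are the three windows containing $10^{m-4}1$ and the four containing $0^{m-3}$. For large $r$ there is room for all the equations, $L\ge r/5$, and only $O(\log r)$ ring sites lie outside $\LL$.

Next take a {\em preliminary walk} from the initial history to fork 1 which visits $O(m)$ distinct histories and goes at least once round each cycle $(01^j)^\infty$, $1\le j\le E$. These cycles are disjoint from each other and from the ring. Every history which this walk visits off the ring becomes an idle site. One site of the $j$th cycle is used in the padding of the $j$th equation, and is called its {\em balancing site}. All other padding sites, and $T$ pairs of idle {\em twins}, are chosen off the walk. Spare idle sites bring the total number of sites to $r$.

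Let $\delta_\nu\in[0,2^{m+1})$ be the height which the walk leaves at $\nu$, reduced modulo $2^{m+1}$. An extra lap of the $j$th cycle changes $e\cdot\delta$ by $\pm1$ modulo $2^{m+1}$ for the $j$th equation, and affects no other equation. We choose the numbers of laps so that $e\cdot\delta\equiv\gamma_e$ for every $e$.

\smallskip
\noindent(5) {\em The offsets.} Let $M$ be a multiple of $2^{m+1}$ which is large in terms of everything chosen so far. In steps (5) and (6), and in Eq.~(\ref{class}), implied constants are independent of $M$ and of time. Assign increasing powers $M,M^2,\dots$ to the sites other than the balancing sites. The twins come first, the two members of a pair sharing one power. The gate comes last, immediately preceded by $22$ spare idle sites. If $\nu$ has power $M^j$, put $b_\nu=M^j+\delta_\nu$, except that $b_\nu=-g_\nu M^j+\delta_\nu$ on the gate. Fix the balancing offsets by $e\cdot b=\gamma_e$. All offsets are then nonzero, and $b\equiv\delta$ modulo $2^{m+1}$.

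For a vector $v$ with entries $0,\pm1$, the number $v\cdot b$ is a polynomial in $M$. Call its non-constant part the {\em signature} of $v$, and let $v^\circ$ be $v$ with its twin entries deleted. Two vectors have the same signature only if they differ by an integer combination of equations and of vectors $(1,-1)$ on twin pairs. To see this, subtract equations from the difference until it vanishes at the balancing sites, and compare powers. We use three consequences.

(i) A signature is shared by at most $3^{E+T}$ vectors, with at most $3^E$ different $v^\circ$.

(ii) Any two of these $v^\circ$ differ in at least $\ell-\ell_0$ sites.

(iii) The vectors with a given signature and a given $v^\circ$ have total weight $B2^{-|v^\circ|}$ if the signature contains no twin power, and at most $\frac23B2^{-|v^\circ|}$ otherwise. Indeed, a pair contributes $3/2$, $1$ or $1/4$ according as its entries sum to $0$, $\pm1$ or $\pm2$.

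Now consider vectors of length at most $22$ which avoid the gate and the twins. Let $R_1$ and $R_2$ minimize $v\cdot b$ among those of class $(1,0)$ and $(0,1)$ respectively. Both classes occur. For the first, take a side site of diamond 4 minus a clock site. For the second, take the fork and main arm of diamond 4, minus its side arm, minus four link sites, plus ten clock sites.

Because the highest available powers sit on $22$ idle sites, $R_j$ has length exactly $22$ and uses as few ring sites as its class allows. It follows that $R_j$ avoids diamonds 1, 2 and 3. Indeed, $R_j\cdot y\in\{0,1\}$ is a combination of $1,\rho_1,\rho_2,\rho_3,\tau$ with coefficients of size at most $44$, so the coefficient of each $\rho_i$ vanishes. Any entries on diamond $i\le3$ would then add up to a multiple of $h_i$, and could be replaced by fewer link sites.

We define the counters of the automaton by
\begin{equation}
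c_j=\tilde c_j+(g+R_j)\cdot b,\label{counters}
\end{equation}
and require $c_1+c_2\ge M^{r+1}$ initially, and hence always. At the start of an epoch, $(g+R_j)\cdot z=c_j$. Between consecutive forks, $R_j\cdot z$ changes by at most $22$. So at every fork
\begin{equation}
(g+R_j)\cdot z\ge c_j+\Gamma,\quad\text{with equality if }\Gamma=0.\label{zero}
\end{equation}
The vector $g+R_j$, of length $\ell$, is our zero test.

\smallskip
\noindent(6) {\em Counting relations.} Suppose that the schedule has been followed so far. We must check that no unintended relations interfere. By Eq.~(\ref{class}), a relation of class $(0,0)$ has signature zero. It is therefore a signed sum of distinct equations and twin vectors. Those involving no equation will be called {\em trivial}, and have total weight $B$. Those involving two or more equations have total weight at most $3^EB2^{-2(\ell-\ell_0)}$.

Any other relation $v$ has, after a change of sign, a nonzero class with $\lambda_1,\lambda_2\ge0$. Let $\Theta=-g\cdot b$, and let $\theta$ be the lowest power on the gate. Then
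\[
\tilde c_j=c_j+\Theta+O(\theta/M),\qquad v\cdot b\ge-\Theta-O(\theta/M),
\]
and the second bound improves by $\theta$ if $v$ differs from $g$ anywhere on the gate. Equation (\ref{class}) thus forces $v$ to have the class of $R_j$ for some $j$, with $c_j=O(\theta/M)$, and $v=g+v'$ with $v'$ off the gate. Since $c_1+c_2\ge M^{r+1}$, only one $j$ is possible at a given time. Moreover $v\cdot b=-\tilde c_j+O(1)$, so all these relations have the same signature.

By (i), there are never more than $3^{E+T+1}$ relations. Also, whenever the flag does not hold, the nontrivial relations have total weight at most
\begin{equation}
C_0B2^{-\ell},\qquad C_0=8E+1+2^{23}3^E.\label{crude}
\end{equation}

We need a sharper bound at a fork where the side arm is prescribed. There no rule holds, the flag does not hold, and every guard contains the current site. Also $c_j+\Gamma>0$. Consider a relation $g+v'$ with $|v'^\circ|\le22$. If $v'^\circ\ne R_j$, then their signatures differ by (ii), and minimality gives $(v'^\circ-R_j)\cdot b\ge M^{T+1}/2$. This exceeds anything the twins can contribute, and makes $(g+v')\cdot z$ positive. So $v'^\circ=R_j$, and by Eq.~(\ref{zero}) the signature must contain a twin power. By (iii), the total weight for this $v'^\circ$ is at most $\frac23B2^{-\ell}$. For a $v'^\circ$ of length at least $23$, it is at most $\frac12B2^{-\ell}$. By (ii), every $v'^\circ$ except the shortest has length at least $(\ell-\ell_0)/2$. Allowing for both signs, the nontrivial relations which avoid the fork have total weight at most
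\begin{equation}
\Big[\frac43+3^E\big(2^{23-(\ell-\ell_0)/2}+2^{2\ell_0-\ell}\big)\Big]B2^{-\ell}.\label{sharp}
\end{equation}
For large $\ell$ this is below $1.35\,B2^{-\ell}$.

\smallskip
\noindent(7) {\em The game follows the schedule.} We argue by induction on time. Since $\tilde c_j\ge c_j$, we have $k=9\tilde c_1+\tilde c_2\ge M^{r+1}$, which dwarfs the offsets. Ring heights therefore lie between $0.99k$ and $(\tau+1)k$, forks have height above $100k$, and the hypotheses of the Lemma hold. Relations longer than $L^{1/4}$ are bounded in number, and contribute $O(2^{-L^{1/4}}\sqrt L)=o(1)$ to $H_\mu$.

The trivial relations contribute $B+o(1)$. To check this, let $V$ be a set of twins. Leaving them out shifts $X'-X_\emptyset$ by $O(M^T)$. On the other hand, distinct patterns of sign differences on $\LL\setminus\{\mu\}$ give values at least $M^{T+1}/2$ apart, and each pattern has probability at most $2^{1-L}$. Hence $|\omega_V-\omega_\emptyset|\le2^{2-L}=o(\omega_\emptyset)$.

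There are now three cases. At a site which is not a fork, some guard holds and avoids the site. With both signs and all twin variants it has weight $8B2^{-\ell}$, so that $H_\mu/B\ge1+2\cdot2^{-\ell}-o(1)$. At a fork where the main arm is prescribed, a rule or a zero test holds and avoids the fork, so that $H_\mu/B\ge1+1.96\cdot2^{-\ell}-o(1)$. At a fork where the side arm is prescribed, Eq.~(\ref{sharp}) gives $H_\mu/B\le1+1.4\cdot2^{-\ell}+o(1)$. By Eqs.~(\ref{thresh}) and (\ref{tune}), the site is reinforcing in the first two cases and restoring in the third. Thus $F$ never vanishes, and the game follows the schedule.

It remains to reach the starting configuration by a record. Since $\Pi$ is odd, the Chinese remainder theorem supplies initial counters, as required in steps (1) and (5), for which $\tilde c_1$ and $\tilde c_2$ are multiples of $2^{m+1}$. Here we use the freedom to multiply the input code by a factor coprime to $\Pi$. All initial counts are then multiples of $2^{m+1}$, so $z\equiv\delta$. The desired tallies thus differ from those of the preliminary walk by a vector in $2^{m+1}\mathbb Z^P$.

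Every such vector is produced by a closed walk. For a history $\mu$ and a string $u$ of length $m$, the two paths from $\mu$ which spell $1u$ and $0u$ end at the same history. Their difference is an integer circulation on the de Bruijn graph. Summing over $u$ cancels the tallies of all steps but the first, and leaves $2^{m+1}$ at $\mu$. Any integer combination of these circulations can be made positive by adding copies of the Eulerian Trail, which has zero tallies. By Euler's theorem it is then a closed walk through fork 1. The preliminary walk followed by this closed walk is our record. For fixed $q$ it is computable from the input.

\smallskip
\noindent(8) {\em Periodicity and fluctuations.} If $U$ halts, all sufficiently late epochs are identical. If it does not, the moves are not eventually periodic, and hence neither are the outcomes.

Measure $F$ in units of $F_0=qS\beta B2^{-r-\ell}/\sqrt{\pi L}$, and put $C_1=4C_0+2$. Each epoch spends $L$ steps on $\LL$ and $O(\log L)$ steps elsewhere. By Eqs.~(\ref{window}), (\ref{thresh}) and (\ref{crude}), together with the weight of the flag, $|F|/F_0$ is bounded independently of $r$. The steps outside $\LL$ therefore contribute $o(1)$ to $\sigma^2/F_0^2$. If $U$ does not halt, the flag never holds on $\LL$, and there $|F|\le3.2\,C_1F_0$. If $U$ halts, the flag holds on $\LL$ in all late epochs, and there $|F|\ge0.8\,(2^{\ell_0-1}-2)F_0$. Our choice of $\ell_0$ makes this at least $9C_1F_0$. The theorem follows with $\sigma_*=4C_1F_0$.\done

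\smallskip
Two limitations should be stated. First, Theorem 2 concerns what the game can do, rather than what it typically does. The interval $\epsilon$ which we obtain is extremely narrow, the records are long and improbable, and we have not classified the rest of the range $1/2<q<q_c$. The theorem leaves room for accurate theories of typical runs, while ruling out any computable theory which is valid after every record. Second, the proof uses both the regularity of the network and the treatment of ties. If an agent tied with his neighbors chose uniformly among all the top strategies, and suffered no error on choosing his own, the second term in Eq.~(\ref{exact}) would vanish. If the degrees varied, as they do in the random network of Ref.~\cite{CJH}, the first term would no longer carry a single small factor $\kappa$. Whether undecidability survives in that case is open.

We close by noting a consequence for control. Reference \cite{CJH} suggested that errors might be introduced on purpose in order to steer a population. A record can be imposed by overriding the announced outcome for a finite time. Just below $q_c$, such a temporary intervention is enough to make a typical large population carry out any prescribed computation, without access to the strategies or connections of a single agent.

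\end{document}
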